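\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}

\title{On Layer Imbalance, Network Width\\ and Monotone Laws of Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a deep linear network with scalar layers, a small gradient step never increases the layer imbalance, whatever the data and the noise. We determine how far this property extends. Call a continuous function of the weights a \emph{monotone law} if no sufficiently small gradient step increases it. We find all monotone laws of linear networks of any depth whose widths are at least two. They are the monotone functions of certain oriented volumes, one for each hidden layer that is at least as wide as its two neighbors together. At equal widths only constants remain, and in none of these networks can a monotone law bound the imbalance or the sharpness of a minimum. For arbitrary widths, a nonconstant law exists exactly when some hidden layer is that wide or has a neighbor of width one.
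\end{abstract}

\section{Introduction}

In this paper, we ask which networks have a quantity that gradient descent (GD) moves in only one direction. Ginsburg \cite{ginsburg} found such a quantity, the \emph{layer imbalance}, for deep linear networks with scalar layers. It is monotone along every trajectory of discrete GD, of GD with noise augmentation, and of stochastic gradient descent (SGD), under a suitable adaptive learning rate. He used it to explain why these methods act like weight decay. To extend that explanation to matrix layers, one needs a replacement for the imbalance. We allow any continuous function of the weights as a candidate, and any rule for making the steps small that is uniform on compact sets.

Let $n_0,\dots,n_d$ be the widths, and call a hidden layer \emph{wide} if $n_i\ge n_{i-1}+n_{i+1}$. Our results are:
\begin{enumerate}
\item If all widths are at least two, the monotone laws are exactly the monotone functions of the oriented volumes of the wide layers. Without a wide layer, every monotone law is constant (Theorem~\ref{thm:main}).
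\item In these networks, every monotone law attains its smallest value at minima of the loss that are arbitrarily imbalanced and arbitrarily sharp (Corollary~\ref{cor:flat}).
\item For arbitrary widths, a nonconstant monotone law exists if and only if some hidden layer is wide or has a neighbor of width one (Theorem~\ref{thm:exist}).
\end{enumerate}
The closest work is that of Yi and You \cite{yiyou}. They classify the \emph{conserved} quantities of continuous and discrete GD, and they observe that small steps shrink the volumes above. We prove that there is no other monotone quantity. Their theorem on continuous GD, stated below as Theorem~\ref{thm:yy}, is the only result we use that is not textbook material.

\section{Linear neural networks}

Let $d\ge2$, let $\theta=(W_1,\dots,W_d)$ with $W_i\in\R^{n_i\times n_{i-1}}$, and put $W=W_d\cdots W_1$. Write $W_{<i}=W_{i-1}\cdots W_1$ and $W_{>i}=W_d\cdots W_{i+1}$. Matrix norms and inner products are Frobenius. A GD step with learning rate $\lambda$ on a loss $\ell(W)$ is
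\[
T_G(\theta)=\theta+X_G(\theta),\qquad X_G(\theta)_i=W_{>i}^\top\, G\, W_{<i}^\top,\qquad G=-\lambda\nabla\ell(W).
\]
For one sample $(x,y)$ with loss $|Wx-y|^2$, we have $G=zx^\top$ with $z=2\lambda(y-Wx)$. Define the forward and backward signals
\[
a_i=W_i\cdots W_1x,\qquad b_i=W_{i+1}^\top\cdots W_d^\top z \qquad (a_0=x,\ b_d=z).
\]
The step then adds $g_i=b_ia_{i-1}^\top$ to $W_i$.

\subsection{Monotone laws}

A continuous real function $\Phi$ on the weight space is a \emph{monotone law} if for every compact set $\mathcal K$ there is $\delta>0$ such that
\[
\Phi(T_G\theta)\le\Phi(\theta)\qquad\text{whenever }\theta\in\mathcal K,\ \rank G\le1,\ \|G\|\le\delta .
\]
This is the one-sided version of the data-independent conservation laws of \cite{marcotte,yiyou}. Since $\delta$ depends on $\mathcal K$, adaptive learning rates are allowed. All the tested steps already occur at minima of the loss. Indeed, $\theta$ is a global minimum for the data $y=Wx+\eta$ with zero-mean label noise $\eta$, and SGD then takes the step $G=2\lambda\eta x^\top$.

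The layer imbalance of \cite{ginsburg} is $D(\theta)=\max_{i,j}\big|\|W_i\|^2-\|W_j\|^2\big|$. For scalar layers, a step multiplies $w_i^2-w_j^2$ by $1-G^2\prod_{l\ne i,j}w_l^2$, so $D$ is a monotone law. This identity underlies Theorems 3.2, 4.1 and 5.1 of that paper. For matrices $D$ fails at once: if $W_1=W_2=\diag(1,2)$ and $G=te_2e_1^\top$, it rises from $0$ to $3t^2$. The question is whether anything can take its place.

Other Lyapunov functions are known for a fixed target, in scalar networks \cite{kreisler} and in rank-one factorization \cite{moon}. For matrix layers, Ziyin et al.\ \cite{ziyin} describe an average drift of SGD toward an equilibrium that depends on the noise. These results concern a given dataset, whereas $D$ works for all data.

\subsection{Layer imbalance and layer volume}

For each hidden layer $1\le i<d$, let
\[
\Delta_i=W_iW_i^\top-W_{i+1}^\top W_{i+1},\qquad Z_i=[\,W_i,\ W_{i+1}^\top\,],\qquad m_i=n_{i-1}+n_{i+1}.
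\]
Continuous GD conserves $\Delta=(\Delta_i)_i$ \cite{arora,du}. In a discrete step with $G=zx^\top$, the first-order terms cancel because $g_iW_i^\top=b_ia_i^\top=W_{i+1}^\top g_{i+1}$. What remains is (see also \cite{das})
\begin{equation}\label{eq:drift}
\Delta_i(T_{tG}\theta)=\Delta_i(\theta)+t^2\big(|a_{i-1}|^2\,b_ib_i^\top-|b_{i+1}|^2\,a_ia_i^\top\big).
\end{equation}

Let $J=\{j: n_j\ge m_j\}$ be the set of wide layers. A wide layer is strictly wider than each neighbor. So wide layers are never adjacent, and the matrices $Z_j$, $j\in J$, involve disjoint weights. The \emph{oriented volume} $\omega_j$ is the vector of all $m_j\times m_j$ minors of $Z_j$. When it is nonzero, it determines the column space of $Z_j$. When $n_j=m_j$, it is $\det Z_j$. With $G_j=b_{j+1}a_{j-1}^\top$,
\begin{equation}\label{eq:vol}
Z_j(T_{tG}\theta)=Z_j\begin{pmatrix}I&tG_j^\top\\ tG_j&I\end{pmatrix},\qquad
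\omega_j(T_{tG}\theta)=\big(1-t^2|a_{j-1}|^2|b_{j+1}|^2\big)\,\omega_j(\theta).
\end{equation}
These identities are in \cite[Eqs.~(10), (13)]{yiyou}. Earlier, Varre et al.\ \cite{varre} found the decay of this determinant under a stochastic gradient flow for two-layer networks.

\medskip
\noindent\textit{Note.} At equal widths $n\ge2$, conserved quantities of discrete GD can be ruled out locally \cite{yiyou}. Monotone quantities cannot. Take $d=3$, unit vectors $x,z$, and the open region $\Delta_1\prec0\prec\Delta_2$. There
\[
\|g_1\|=|W_2^\top b_2|\ge|W_3b_2|\ge|b_2|^2,\qquad
\|g_3\|=|W_2a_1|\ge|W_1^\top a_1|\ge|a_1|^2,\qquad \|g_2\|=|a_1||b_2|.
\]
Hence no rank-one step from this region increases $2\|W_2\|^2-\|W_1\|^2-\|W_3\|^2$. Our proof must therefore be global. It follows the level sets of $\Delta$ to infinity, and then does the same for the level sets of the norm differences.

\subsection{Generic values and subgradients}

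A monotone law need not be differentiable, so we need two standard tools. We say that a property holds for \emph{generic} $v$ if it holds on a dense open semialgebraic set. The facts about semialgebraic sets used here are in \cite{bcr}.

\begin{lemma}\label{lem:gen}
Let $f:\mathcal X\to\R^m$ be a smooth semialgebraic map on a semialgebraic manifold, and let $\Omega\subset\mathcal X$ be dense and semialgebraic. A generic $v$ is a regular value for which $\Omega\cap f^{-1}(v)$ is dense in $f^{-1}(v)$. For such $v$, a continuous function that is locally constant on $\Omega\cap f^{-1}(v)$ is constant on each connected component of $f^{-1}(v)$.
\end{lemma}

\begin{proof}
By Sard's theorem, a generic fiber is empty or a manifold of dimension $\dim\mathcal X-m$. Since $\dim(\mathcal X\setminus\Omega)<\dim\mathcal X$, Hardt's triviality theorem shows that a generic fiber meets $\mathcal X\setminus\Omega$ in a set of smaller dimension. For the last claim, $\Omega\cap f^{-1}(v)$ has finitely many components. The function takes finitely many values on this set, and hence on its closure.
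\end{proof}

A vector $P$ is a \emph{subgradient} of $\varphi$ at $v$ if $\varphi(v+h)\ge\varphi(v)+\langle P,h\rangle-o(|h|)$. Subgradients obey the chain rule under smooth changes of coordinates. Their use for testing monotonicity comes from nonsmooth control theory \cite{clarke}.

\begin{lemma}\label{lem:sub}
Let $\varphi(u,v)$ be continuous on an open box. If every subgradient at every point has zero $u$-component, then $\varphi$ does not depend on $u$.
\end{lemma}

\begin{proof}
It is enough to treat scalar $u$. Suppose that $\gamma=\varphi(u_0,v_0)-\varphi(u_1,v_0)>0$, say with $u_0<u_1$. Choose $u_2\in(u_0,u_1)$ with $\varphi(u_2,v_0)<\varphi(u_1,v_0)+\gamma/3$. Choose a smooth $h$ with $h'>0$ and values $0,\gamma/3,\gamma$ at $u_0,u_2,u_1$. Then $\varphi(\cdot,v_0)+h$ is smaller at $u_2$ than at both endpoints.

Minimize $\varphi+h(u)+\kappa|v-v_0|^2$ over the product of $[u_0,u_1]$ and a small closed ball around $v_0$. For large $\kappa$ the minimum is interior. At that point $(-h'(u),-2\kappa(v-v_0))$ is a subgradient of $\varphi$, a contradiction.
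\end{proof}

\section{Gradient descent on level sets of the imbalance}

In this section, we find the possible subgradients of a monotone law. Call a network \emph{reduced} if all widths are at least two and $n_i\le m_i$ for every hidden layer.

\subsection{Gradient descent: continuous and discrete time}

\begin{lemma}\label{lem:flow}
For any widths, a monotone law is constant along continuous GD for every smooth loss $\ell(W)$.
\end{lemma}

\begin{proof}
Split $G=-h\nabla\ell(W)$ into $n_0$ matrices, each keeping one column, and take these rank-one steps in turn. The result differs from an Euler step of length $h$ by $O(h^2)$. As $h\to0$, the iterates converge to the flow uniformly on compact time intervals, and each step is eventually small enough. So the law does not increase along the flow. The loss $-\ell$ gives the reverse inequality.
\end{proof}

\begin{theorem}[{Yi and You \cite[Theorem 1]{yiyou}, for reduced networks}]\label{thm:yy}
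The map $\Delta$, with values in tuples of symmetric matrices, is a submersion at generic $\theta$. Near every point where it is a submersion, a continuous function that is constant along continuous GD for all smooth losses $\ell(W)$ has the form $\varphi\circ\Delta$ with $\varphi$ continuous.
\end{theorem}

For symmetric matrices $P=(P_1,\dots,P_{d-1})$, put
\[
H_P(\theta;x,z)=\sum_{i=1}^{d-1}\Big(|a_{i-1}|^2\,b_i^\top P_ib_i-|b_{i+1}|^2\,a_i^\top P_ia_i\Big).
\]
This polynomial is homogeneous of degree $2d-2$ in $\theta$.

\begin{lemma}\label{lem:ineq}
Let $\Phi$ be a monotone law of a reduced network. Suppose that $\Lambda=\Delta(\theta_0)$ is a regular value, that $\Phi=\varphi\circ\Delta$ near $\theta_0$, and that $P$ is a subgradient of $\varphi$ at $\Lambda$. Then $H_P(\theta;x,z)\le0$ for all $x,z$ and all $\theta$ in the connected component $\Gamma$ of $\Delta^{-1}(\Lambda)$ through $\theta_0$.
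\end{lemma}

\begin{proof}
By Lemma~\ref{lem:flow} and Theorem~\ref{thm:yy}, $\Phi=\varphi_\theta\circ\Delta$ near each $\theta\in\Gamma$. A submersion is an open map, so the germ of $\varphi_\theta$ at $\Lambda$ is locally constant along $\Gamma$. It is therefore the germ of $\varphi$. By \eqref{eq:drift}, for $G=zx^\top$ and small $t$,
\[
0\ge\Phi(T_{tG}\theta)-\Phi(\theta)\ge t^2H_P(\theta;x,z)-o(t^2).\qedhere
\]
\end{proof}

\subsection{Level sets: large weights}

The network is reduced for the rest of this section. Far from the origin, a level set of $\Delta$ looks like a family of balanced networks. We now identify a large part of that family.

Let $r=\min_in_i\ge2$ and $k_i=n_i-r$. Consider triples $(O,\Sigma,R)$ consisting of
\begin{itemize}
\item orthogonal matrices $O_i=[Q_i,V_i]$ of size $n_i$, $0\le i\le d$, where $Q_i$ has $r$ columns;
\item a positive diagonal $r\times r$ matrix $\Sigma$;
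\item matrices $R_i\in\R^{k_i\times k_{i-1}}$, $1\le i\le d$, which may be empty.
\end{itemize}
Put $B_i=Q_i\Sigma Q_{i-1}^\top$ and $K_i=R_iR_i^\top-R_{i+1}^\top R_{i+1}$, and define
\[
\mathcal M(\Lambda)=\{(O,\Sigma,R):\ V_i^\top\Lambda_iV_i=K_i\text{ for }1\le i<d\}.
\]
A point of $\mathcal M(\Lambda)$ is \emph{good} if for each hidden layer:
\begin{itemize}
\item[(a)] the nonzero eigenvalues of $K_i$ are simple, and $\dim\ker K_i=\max\{0,\ r-(m_i-n_i)\}$;
\item[(b)] the matrix $Q_i^\top\Lambda_iV_i$ is injective on each eigenspace of $K_i$.
\end{itemize}
The kernel in (a) has dimension $r$ for a wide layer and less than $r$ otherwise. This is how the width threshold enters the proof.

\begin{lemma}\label{lem:inf}
For generic $\Lambda$ and every connected component $\Gamma$ of $\Delta^{-1}(\Lambda)$, there is a path component $\mathcal M_0$ of $\mathcal M(\Lambda)$ with two properties. It contains a good point. For each of its points, the network $B=(B_1,\dots,B_d)$ is a limit of networks $\varepsilon\theta$ with $\theta\in\Gamma$ and $\varepsilon\downarrow0$.
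\end{lemma}

\begin{proof}
\textbf{Step 1: a parametrization near infinity.}
Let $\mathcal P$ be the manifold of all $\pi=(O,\Sigma,R,C)$, where the $C_i\in\R^{n_i\times n_{i-1}}$ are arbitrary. Define the network $\theta(\pi,\varepsilon)$ by
\begin{equation}\label{eq:chart}
W_i=\varepsilon^{-1}B_i+V_iR_iV_{i-1}^\top+\varepsilon C_i .
\end{equation}
In $F(\pi,\varepsilon)=\Delta(\theta(\pi,\varepsilon))$, the terms of order $\varepsilon^{-2}$ cancel and those of order $\varepsilon^{-1}$ vanish. So $F$ is polynomial in $\varepsilon$, and $F_0=F(\cdot,0)$ is
\[
F_0(\pi)_i=V_iK_iV_i^\top+\mathcal L(C)_i,\qquad
\mathcal L(C)_i=B_iC_i^\top+C_iB_i^\top-B_{i+1}^\top C_{i+1}-C_{i+1}^\top B_{i+1}.
\]
The image of the linear map $\mathcal L$ is the space of symmetric tuples $(E_i)$ with $V_i^\top E_iV_i=0$. It lies in this space because $V_i^\top B_i=0$ and $B_{i+1}V_i=0$. To reach a given tuple, set $C_d=0$ and solve for $C_{d-1},\dots,C_1$ in turn, using that $C_iB_i^\top$ can be any matrix of the form $YQ_i^\top$.

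Thus forgetting $C$ maps $F_0^{-1}(\Lambda)$ onto $\mathcal M(\Lambda)$. The rank of $\mathcal L$ is constant, so its pseudoinverse is continuous in $(O,\Sigma)$. Hence every path in $\mathcal M(\Lambda)$ lifts to $F_0^{-1}(\Lambda)$, with any prescribed lift of its starting point.

\textbf{Step 2: the choice of $\Lambda$.}
Call $\pi$ good if (a) and (b) hold with $\Lambda=F_0(\pi)$. As $R$ varies, $K_i$ runs over all symmetric matrices with at most $k_{i-1}$ positive and at most $k_{i+1}$ negative eigenvalues. Its smallest possible nullity is $\nu=\max\{0,k_i-k_{i-1}-k_{i+1}\}$, which is the number in (a). Write its characteristic polynomial as $t^{\nu}q(t)$. Condition (a) says that $q(0)$ and the discriminant of $q$ are nonzero. This holds for some $R$, and hence for generic $R$.

For such $R$, all eigenspaces have dimension at most $r$. The block $Q_i^\top F_0(\pi)_iV_i$ is a surjective linear function of $C$, so (b) holds for generic $C$. The good points therefore form a dense semialgebraic subset of $\mathcal P$.

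By Lemma~\ref{lem:gen}, a generic $\Lambda$ is a regular value of both $F_0$ and $\Delta$, good points are dense in $F_0^{-1}(\Lambda)$, and networks with $\rank W=r$ are dense in $\Delta^{-1}(\Lambda)$. Fix such a $\Lambda$.

\textbf{Step 3: $\Gamma$ enters the parametrization.}
Start in $\Gamma$ with $\rank W=r$ and follow $\dot\theta=X_G(\theta)$ with $G=(W^+)^\top$, where $W^+$ is the pseudoinverse. This field is smooth on the open set $\{\rank W=r\}$ and preserves $\Delta$. The matrices $\Pi_i=W_{<i+1}W^+W_{>i}$, $0\le i\le d$, satisfy $\Pi_i^2=\Pi_i$ and $\tr\Pi_i=r$. Also
\[
\tfrac{d}{dt}(W_iW_i^\top)=\Pi_i+\Pi_i^\top,\qquad \tfrac{d}{dt}(W_i^\top W_i)=\Pi_{i-1}+\Pi_{i-1}^\top .
\]
So each $\|W_i\|^2$ grows at rate $2r$. The logarithm of the product of the nonzero singular values of $W$ has derivative $\langle G,\dot W\rangle=\|X_G\|^2\ge0$. On bounded time intervals the solution thus stays in a compact subset of $\{\rank W=r\}$, and it exists for all $t\ge0$.

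At a layer $l$ with $n_l=r$ we have $\Pi_l=I$, so one Gram matrix equals $2tI$ plus a constant. Apply Weyl's inequality to the equations $\Delta_i=\Lambda_i$ one after another. It follows that each $W_i$ has $r$ squared singular values equal to $2t+O(1)$, and that the others are bounded. With $\varepsilon=(2t)^{-1/2}$, the singular value decomposition gives
\[
W_i=\varepsilon^{-1}L_i+\tilde R_i+O(\varepsilon),\qquad L_i^\top\tilde R_i=0,\quad \tilde R_iL_i^\top=0,
\]
where $L_i$ is a partial isometry of rank $r$ and $\tilde R_i$ is bounded. The equation $\Delta_i=\Lambda_i$ now gives $L_iL_i^\top-L_{i+1}^\top L_{i+1}=O(\varepsilon^2)$.

Let $Q_0$ be an orthonormal basis of the row space of $L_1$, and put $Q_1=L_1Q_0$. Given the basis $Q_i$ of the range of $L_i$, choose an orthonormal basis $Q_i'=Q_i+O(\varepsilon^2)$ of the row space of $L_{i+1}$, and put $Q_{i+1}=L_{i+1}Q_i'$. Then
\[
L_i=Q_iQ_{i-1}^\top+O(\varepsilon^2),\qquad Q_i^\top\tilde R_i=0,\qquad \tilde R_iQ_{i-1}=O(\varepsilon^2).
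\]
Complete each $Q_i$ to an orthogonal matrix. The trajectory now has the form \eqref{eq:chart} with $\Sigma=I$ and bounded $R,C$. Along a subsequence, its parameters converge to a point of $F_0^{-1}(\Lambda)$.

\textbf{Step 4: all limit points.}
Let $\Gamma_\infty\subset F_0^{-1}(\Lambda)$ be the set of limits of sequences $\pi_k$ such that $\theta(\pi_k,\varepsilon_k)\in\Gamma$ for some $\varepsilon_k\downarrow0$. It is closed, and by Step 3 it is nonempty.

It is also open in $F_0^{-1}(\Lambda)$. Indeed, for $\pi\in\Gamma_\infty$ the map $(F,\varepsilon)$ is a submersion at $(\pi,0)$. Near this point, $\{F=\Lambda\}$ is the product of a ball in $F_0^{-1}(\Lambda)$ with an interval of values of $\varepsilon$. The part with $\varepsilon>0$ is connected, and its image under \eqref{eq:chart} meets $\Gamma$. That image therefore lies in $\Gamma$, and the ball lies in $\Gamma_\infty$.

So $\Gamma_\infty$ contains a good point. Let $\mathcal M_0$ be the path component of its projection to $\mathcal M(\Lambda)$. By path lifting, every point of $\mathcal M_0$ comes from $\Gamma_\infty$. Finally, $\varepsilon_k\theta(\pi_k,\varepsilon_k)\to B$.
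\end{proof}

\subsection{Level sets: admissible subgradients}

The next lemma concerns a single layer.

\begin{lemma}\label{lem:frame}
Let $n=r+k$ with $r\ge2$. Let $\Lambda,P$ be symmetric $n\times n$ matrices, with $\Lambda$ invertible. Let $K$ be a symmetric $k\times k$ matrix whose nonzero eigenvalues are simple, with $\dim\ker K\le r$. Let $\mathcal F$ be a path component of
\[
\{[Q,V]\in \mathrm O(n):V^\top\Lambda V=K\}.
\]
Assume that $Q^\top PQ=0$ on $\mathcal F$, and that at some point of $\mathcal F$ the matrix $U=Q^\top\Lambda V$ is injective on each eigenspace of $K$. Then $P=t\Lambda^{-1}$ for some $t\in\R$. If $\dim\ker K<r$, then $P=0$.
\end{lemma}

\begin{proof}
The case $k=0$ is immediate. Otherwise we may take $K$ diagonal. A subscript $E$ will select the columns belonging to an eigenspace $E$. Consider the tangent vectors
\[
\dot Q=-V\Xi^\top,\qquad \dot V=Q\Xi+VA,\qquad \Xi\in\R^{r\times k},\quad A^\top=-A .
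\]
The derivative of $V^\top\Lambda V$ is $\Xi^\top U+U^\top\Xi+KA-AK$. The commutator has zero diagonal blocks and produces any blocks between distinct eigenspaces. Where $U_E$ is injective, the diagonal block $\Xi_E^\top U_E+U_E^\top\Xi_E$ can be any symmetric matrix. So near the given point, $\mathcal F$ is a connected manifold $\mathcal N$ on which every $U_E$ is injective.

Call $\Xi$ admissible if all these diagonal blocks vanish. At each point of $\mathcal N$, every admissible $\Xi$ occurs in a tangent vector to $\mathcal N$. With $Y=Q^\top PV$, differentiating $Q^\top PQ=0$ gives
\begin{equation}\label{eq:skew}
\Xi Y^\top+Y\Xi^\top=0\qquad\text{for all admissible }\Xi .
\end{equation}
We test this with $\Xi$ supported on one eigenspace $E$.

\textbf{Case 1: $\dim E<r$.} Choose $\xi\ne0$ orthogonal to the range of $U_E$. For any $v\in E$, the matrix $\Xi=\xi v^\top$ is admissible. Then $\xi(Yv)^\top+(Yv)\xi^\top=0$, which forces $Yv=0$. Hence $Y_E=0$.

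\textbf{Case 2: $\dim E=r$.} Here $E=\ker K$ and $U_E$ is invertible. For every skew matrix $A'$, the choice $\Xi_E=A'U_E$ is admissible. By \eqref{eq:skew}, $A'T$ is skew, where $T=U_EY_E^\top$. So $w^\top A'Tw=0$ for all $w$ and all skew $A'$. Thus $Tw$ is always parallel to $w$, and $T=tI$. Since $\Lambda V_E=QU_E$, we get
\[
V_EY_E^\top=tV_EU_E^{-1}=t\Lambda^{-1}Q .
\]

The two cases give $PQ=VY^\top=t\Lambda^{-1}Q$ on $\mathcal N$, with $t=0$ if Case 2 does not occur. The number $t$ is continuous on $\mathcal N$ and is an eigenvalue of $\Lambda P$, so it is constant. Hence $P'=P-t\Lambda^{-1}$ satisfies $P'Q=0$ on $\mathcal N$. Differentiating again gives $P'V\Xi^\top=0$ for all admissible $\Xi$. The rows of the matrices $\Xi$ used above span $\R^k$. So $P'V=0$, and $P'=0$.
\end{proof}

\begin{theorem}\label{thm:rigid}
Consider a reduced network and a generic $\Lambda$. Assume that $H_P(\theta;x,z)\le0$ for all $x,z$ and all $\theta$ in some connected component of $\Delta^{-1}(\Lambda)$. Then $P_i$ is a multiple of $I$ for $i\notin J$, and $P_j\in\operatorname{span}\{I,\Lambda_j^{-1}\}$ for $j\in J$.
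\end{theorem}

\begin{proof}
We may assume that all $\Lambda_i$ are invertible. Take $\mathcal M_0$ from Lemma~\ref{lem:inf}. By homogeneity, $H_P(B;x,z)\le0$ at each point of $\mathcal M_0$. Put $\hat P_i=Q_i^\top P_iQ_i$. For $x=Q_0\alpha$ and $z=Q_d\beta$, the signals of $B$ are
\[
a_i=Q_i\Sigma^i\alpha,\qquad b_i=Q_i\Sigma^{d-i}\beta .
\]
Without leaving $\mathcal M_0$, we can change $\Sigma$ freely and multiply each $Q_i$ on the right by its own element of $\mathrm{SO}(r)$.

First take $\Sigma=I$. For all unit $\alpha,\beta$ we get $\sum_i\beta^\top\hat P_i\beta\le\sum_i\alpha^\top\hat P_i\alpha$. So $\sum_i\hat P_i$ is a multiple of $I$, and this stays true when the terms are conjugated by independent rotations. The average of the $\mathrm{SO}(r)$-conjugates of a symmetric matrix is a multiple of $I$. Averaging all terms but one shows that $\hat P_i=c_iI$ for each $i$.

Next take $\Sigma=\diag(s,1,\dots,1)$, $\alpha=e_1$ and $\beta=e_2$. Then
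\[
(1-s^2)\sum_ic_is^{2i-2}\le0\qquad\text{for all }s>0 .
\]
The first factor changes sign at $s=1$. Therefore $\sum_ic_i=0$ everywhere on $\mathcal M_0$.

Finally, start at a good point and move only $O_i$, keeping $V_i^\top\Lambda_iV_i=K_i$. The numbers $c_l$ with $l\ne i$ do not change, so neither does $c_i$. Lemma~\ref{lem:frame}, applied to $P_i-c_iI$, gives the result.
\end{proof}

\section{Monotone laws for matrix layers}

In this section, we classify the monotone laws and show that none of them controls flatness.

\subsection{Classification}

\begin{theorem}\label{thm:main}
Assume that all widths are at least two. A continuous function $\Phi$ is a monotone law if and only if
\begin{equation}\label{eq:order}
\Phi(\theta')\le\Phi(\theta)\quad\text{whenever}\quad \omega_j(\theta')=t_j\,\omega_j(\theta)\ \text{ with }t_j\in[0,1]\text{ for every }j\in J .
\end{equation}
In particular, a monotone law depends only on $\omega=(\omega_j)_{j\in J}$. If no layer is wide, it is constant.
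\end{theorem}

\begin{proof}
Condition \eqref{eq:order} is sufficient by \eqref{eq:vol}. For the converse, let $\Phi$ be a monotone law. In Steps 1--4 the network is reduced, so $\omega_j=\det Z_j$. Put
\[
N_i=\tr\Delta_i=\|W_i\|^2-\|W_{i+1}\|^2,\qquad \Psi=(N,\omega).
\]

\textbf{Step 1: $\Phi$ is locally a function of $\Psi$.}
Let $\Omega$ be the preimage under $\Delta$ of a dense open semialgebraic set of invertible regular values for which Theorem~\ref{thm:rigid} holds. It is open and semialgebraic, and it is dense because $\Delta$ is generically a submersion.

Near a point of $\Omega$, write $\Phi=\varphi\circ\Delta$. By Lemma~\ref{lem:ineq} and Theorem~\ref{thm:rigid}, every subgradient of $\varphi$ at every nearby $\Lambda$ is a combination of the gradients of
\[
\tr\Lambda_i\quad(1\le i<d),\qquad \log|\det\Lambda_j|\quad(j\in J).
\]
These gradients are independent, because $\Lambda_j=Z_j\diag(I,-I)Z_j^\top$ is indefinite and so is not a multiple of $I$. Complete these functions to local coordinates. By Lemma~\ref{lem:sub}, $\varphi$ locally depends on them alone. Since $|\det\Delta_j|=\omega_j^2$, the map $\Psi$ is a submersion on $\Omega$, and $\Phi$ is locally a function of $\Psi$ there.

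\textbf{Step 2: the fibers of $\Psi$ are connected.}
Fix a value $(N,\omega)$ with all $\omega_j\ne0$. On its fiber, $\|W_i\|^2=s+\gamma_i$, where $s=\|W_1\|^2$ and the $\gamma_i$ are constants. The slice with a given $s$ is a product. Each matrix outside the $Z_j$ contributes a sphere of dimension at least three, a point, or the empty set. Each $j\in J$ contributes the matrices $Z_j$ with determinant $\omega_j$ and prescribed norms of the two blocks.

By polar decomposition, this last set is the product of one component of $\mathrm O(n_j)$ with
\[
\{S\succ0:\ \tr S_{11}=s+\gamma_j,\ \ \tr S_{22}=s+\gamma_{j+1},\ \ \det S=\omega_j^2\}.
\]
Since $\log\det$ is strictly concave, this set is empty, a point, or the boundary of a compact convex body of dimension at least two. It is nonempty exactly when both traces are positive and
\[
\Big(\frac{s+\gamma_j}{n_{j-1}}\Big)^{n_{j-1}}\Big(\frac{s+\gamma_{j+1}}{n_{j+1}}\Big)^{n_{j+1}}\ge\omega_j^2 .
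\]
So $s$ is a proper map from the fiber onto a half-line, and its slices are connected. Hence the fiber is connected.

Let $\mathcal V$ be the set of attained values of $\Psi$ that have all $\omega_j\neq0$ and are generic in the sense of Lemma~\ref{lem:gen} for $\Psi$ and $\Omega$. This set is open and semialgebraic, and $\Psi^{-1}(\mathcal V)$ is dense. By Step 1 and Lemma~\ref{lem:gen}, $\Phi=\psi\circ\Psi$ on all of $\Psi^{-1}(\mathcal V)$. The function $\psi$ is continuous because $\Psi$ has local sections over $\mathcal V$.

\textbf{Step 3: $\Phi$ does not depend on $N$.}
Let $(p,q)$ be a subgradient of $\psi$ at $(N,\omega)\in\mathcal V$, and set $p_0=p_d=0$. By \eqref{eq:drift} and \eqref{eq:vol}, at every point of the fiber and for all $x,z$,
\begin{equation}\label{eq:norms}
\sum_{l=1}^d(p_l-p_{l-1})\|g_l\|^2\le\sum_{j\in J}q_j\,\omega_j\,|a_{j-1}|^2|b_{j+1}|^2 .
\end{equation}
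Here the $\omega_j$ are fixed numbers. The left side is homogeneous of degree $2d-2$ in $\theta$, and the right side of degree $2d-4$. So the left side is nonpositive at every limit of $\theta/\sqrt s$ as $s\to\infty$ in the fiber.

Every network $\theta^*$ with all $\|W_l^*\|=1$ and all $\det Z_j^*=0$ is such a limit. Matrices outside the $Z_j$ need only be rescaled. For $j\in J$, take an invertible $Z'$ close to $Z_j^*$ with unit block norms. Let $Z''$ be its image under a reflection that fixes the columns of $Z_j^*$. Then $Z''$ is equally close, has unit block norms, and has the opposite determinant. Join $Z'$ to $Z''$ by a short path with unit block norms, and rescale the blocks to have squared norms $1+\gamma_j/s$ and $1+\gamma_{j+1}/s$. For all large $s$, some point of this path has the required determinant $\omega_js^{-n_j/2}$.

Now fix $i$ and choose
\[
W_i^*=e_2e_2^\top,\qquad W_l^*=e_1e_1^\top\ \ (l\ne i),\qquad x=e_1,\quad z=e_1 .
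\]
Each $Z_j^*$ has rank at most $2<n_j$, so this choice is allowed. Only $g_i$ is nonzero, and we obtain $p_i\le p_{i-1}$. This holds for $i=1,\dots,d$, and $p_0=p_d=0$. Therefore $p=0$.

By Lemma~\ref{lem:sub}, $\psi$ is locally independent of $N$. Apply Lemma~\ref{lem:gen} to the map $\omega$ and the dense set $\Psi^{-1}(\mathcal V)$. The square matrices with a given nonzero determinant form a connected set, so $\Phi$ is constant on generic fibers of $\omega$. If $J$ is empty, this already says that $\Phi$ is constant.

The determinant is an open map: use scaling at invertible matrices and the reflection argument at singular ones. So any two networks with the same $\omega$ are limits of pairs with a common generic value of $\omega$. Hence $\Phi=f\circ\omega$ everywhere, and $f$ is continuous.

\textbf{Step 4: $f$ is monotone in each volume.}
Fix $j\in J$ and a value $\omega$ with nonzero entries. Realize it with $Z_j$ diagonal and all other weights positive, and take $x,z$ positive. Then $a_{j-1}\ne0$ and $b_{j+1}\ne0$. But $W_{j+1}W_j=0$, so $a_{j+1}=0$ and $b_{j-1}=0$. Wide layers are not adjacent, so by \eqref{eq:vol} the step shrinks $\omega_j$ and fixes the other volumes.

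Thus multiplying $\omega_j$ by any factor slightly below $1$ does not increase $f$. This holds at every $\omega$ with nonzero entries. By continuity of $f$, it extends to all factors in $[0,1]$ and then to all $\omega$. This proves \eqref{eq:order} for reduced networks.

\textbf{Step 5: general widths.}
We use the reduction of widths from \cite[Section 3.4]{yiyou}. For $j\in J$, choose an isometric embedding $\iota_j:\R^{m_j}\to\R^{n_j}$, and let $\iota_l=I$ for the other layers. The map $W_i=\iota_i\bar W_i\iota_{i-1}^\top$ commutes with every step. The smaller network is reduced and has the same wide layers, because $m_j>n_{j\pm1}$. Moreover, $\omega_j$ equals $\det\bar Z_j$ times a fixed nonzero vector. So \eqref{eq:order} holds whenever $\theta$ and $\theta'$ lie in the image of one such map.

Now take any $\theta,\theta'$ as in \eqref{eq:order}. Inside an image that contains $\theta'$, replace by zero each $Z_j(\theta')$ with $\omega_j(\theta')=0$. This changes neither $\omega(\theta')$ nor $\Phi(\theta')$. For the remaining $j\in J$, the matrices $Z_j(\theta')$ and $Z_j(\theta)$ have the same column space. The two networks now lie in a common image, and \eqref{eq:order} follows.
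\end{proof}

\noindent\textit{Note.} The proof tests single samples only. For $G$ of any rank, the volume factor in \eqref{eq:vol} becomes $\det(I-t^2G_j^\top G_j)$ with $G_j=W_{>j+1}^\top GW_{<j}^\top$. It lies in $[0,1]$ for small steps, so the list of laws is the same if steps of all batch sizes are tested. Applied to $\Phi$ and $-\Phi$, the theorem also recovers, for these widths, the result of \cite{yiyou} that a globally conserved quantity of discrete GD is constant.

\subsection{Flat minima}

\begin{corollary}\label{cor:flat}
Assume that all widths are at least two, and let $\Phi$ be a monotone law.
\begin{enumerate}
\item If $\Phi$ depends only on the singular values of the individual layers, then it is constant.
\item Let $W_*\ne0$ have rank at most $\min_in_i$. Then $\Phi$ attains its smallest value at global minima of $\|W-W_*\|^2$ where both the layer imbalance $D$ and the largest Hessian eigenvalue are arbitrarily large.
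\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{eq:order} with all $t_j=0$, the law is minimal wherever $\omega=0$.

For the first claim, replace each layer by the rectangular diagonal matrix of its singular values. Then $\rank Z_j\le\max(n_{j-1},n_{j+1})<m_j$, so $\omega=0$.

For the second, use the singular value decomposition to factor $W_*$ with layers $W_i=Q_iSQ_{i-1}^\top$, where $S$ is diagonal of size $\rank W_*$. Then $\rank Z_j=\rank W_*<m_j$. Replacing $(W_1,W_2)$ by $(cW_1,W_2/c)$ keeps $W=W_*$ and $\omega=0$, while $D\to\infty$ as $c\to\infty$. At a zero of the loss, the largest Hessian eigenvalue is $2\max_{\|G\|=1}\|X_G\|^2$. For the top singular vectors $x,z$ of $W_*$, this is at least $2\|g_2\|^2$, which is a positive multiple of $c^2$.
\end{proof}

\section{Networks with a layer of width one}

In this section, we allow width one and decide for every architecture whether a nonconstant law exists.

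\begin{theorem}\label{thm:exist}
A linear network of depth $d\ge2$ has a nonconstant monotone law if and only if some hidden layer $i$ satisfies
\[
n_i\ge n_{i-1}+n_{i+1}\qquad\text{or}\qquad\min(n_{i-1},n_{i+1})=1 .
\]
\end{theorem}

\begin{proof}
If layer $i$ is wide, then $|\omega_i|$ is a nonconstant law by \eqref{eq:vol}. If $n_{i-1}=1$, then $a_{i-1}$ is a number. Put $h=a_{i-1}b_{i+1}$. Equation \eqref{eq:drift} and $hh^\top\preceq|h|^2I$ give
\[
\Delta_i(T_G\theta)=\Delta_i+W_{i+1}^\top hh^\top W_{i+1}-|h|^2W_iW_i^\top\preceq(1-|h|^2)\,\Delta_i .
\]
So the positive part of the largest eigenvalue of $\Delta_i$ is a nonconstant law. If $n_{i+1}=1$, the same argument applies to $-\Delta_i$.

Now suppose that neither condition holds at any hidden layer. If all widths are at least two, Theorem~\ref{thm:main} applies. For $d\ge3$, every layer is a neighbor of a hidden layer. So the only remaining case is $d=2$ with $n_1=1$ and $n_0,n_2\ge2$.

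In that case $Z_1=(v,u)$ is a row vector and $\Delta_1=|v|^2-|u|^2$. Continuous GD for a linear loss is the flow $\dot Z_1=Z_1\left(\begin{smallmatrix}0&G^\top\\G&0\end{smallmatrix}\right)$. These flows generate the identity component of $\mathrm O(n_0,n_2)$. This group is transitive on each quadric $\Delta_1=c\ne0$: rotate $v$ and $u$ onto positive coordinate axes and apply a hyperbolic rotation. By Lemma~\ref{lem:flow} and continuity, any law has the form $\varphi(\Delta_1)$ with $\varphi$ continuous.

Each quadric contains a point with $u,v\ne0$. At such a point, small steps with $x\perp v$ and $z\parallel u$ raise $\Delta_1$, while steps with $x\parallel v$ and $z\perp u$ lower it. So every real number is a local maximum of $\varphi$. Each sublevel set of $\varphi$ is then open and closed, and $\varphi$ is constant.
\end{proof}

\section{Discussion}

For scalar layers, a single function describes the effect of weight decay, noise augmentation and SGD \cite{ginsburg}. The statement about weight decay survives at all widths, since continuous GD with weight decay contracts every $\Delta_i$ exponentially \cite{arora}. The step-by-step statements about discrete GD and noise do not. Once all widths are at least two, small steps have no continuous monotone quantity beyond the oriented volumes of the wide layers. These volumes measure linear dependence among the weights, and they vanish at arbitrarily sharp minima.

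Our results concern laws that are defined on the whole weight space and hold for all data. They do not exclude a drift toward flat minima for a particular dataset or noise distribution. They show that a continuous Lyapunov function establishing such a drift must use information about the data or the noise, or be confined to part of the weight space.

Three questions remain open. We have decided when laws exist in networks with a layer of width one, but have not listed them all. We have not classified the laws inside the noise band of one fixed target. We also have not shown that small steps can realize every transition allowed by \eqref{eq:order}, only that no continuous law forbids one.

\end{document}
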